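# Von Neumann Graph Entropy to Any Accuracy in Linear Time: Theory, Incremental Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann graph entropy (VNGE) is a spectral measure used to compare networks. For a graph with $n$ nodes and $m$ edges, the FINGER framework of Chen et al. approximates it in linear time with error $o(\ln n)$, provided that the spectrum is balanced. Liu et al. later obtained error at most $1$ for unweighted graphs. We show that any additive error $\varepsilon$ is attainable on every weighted graph. Our framework, **Clo**sed-walk **V**on Neumann **E**ntropy (CLOVE), rests on an exact expansion of VNGE whose $k$th truncation has error at most $1/k$. It gives an unbiased estimator with expected running time $O(n+m+\varepsilon^{-2})$, so linear time suffices for error $O(m^{-1/2})$. We also give a deterministic algorithm with running time $O(n+m\varepsilon^{-1}\log^3(1/\varepsilon))$. Its output can be maintained under arbitrary edge changes in worst-case time $O(\varepsilon^{-3}\log^5(1/\varepsilon))$ per change, independently of the size of the graph and of its weights. Finally, we prove that the $\varepsilon^{-2}$ sampling cost is optimal.

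## 1. Introduction

Many tasks in network analysis require a numerical summary of a graph that can be tracked as the graph evolves. The VNGE $H$ (Braunstein et al., 2006) is the Shannon entropy of the Laplacian eigenvalues, scaled to sum to one. It induces a Jensen-Shannon distance between graphs, which has been used to reduce multilayer networks (De Domenico et al., 2015) and to detect anomalies (Chen et al., 2019). Large Laplacians are too costly to diagonalize, so applications at scale depend on approximations.

The main theorem of Chen et al. (2019) states that, if $\lambda_{\max}<1$,
$$
-Q\,\frac{\ln\lambda_{\max}}{1-\lambda_{\min}}\;\le\; H\;\le\;-Q\,\frac{\ln\lambda_{\min}}{1-\lambda_{\max}}. \tag{1}
$$
Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme positive scaled eigenvalues, and $Q=1-\sum_i\lambda_i^2$. Their two FINGER proxies derive from (1), and one of them can be updated in constant time per edge change. Both have error $o(\ln n)$ when there are linearly many positive eigenvalues, all of the same order. Without that assumption the error can be of order $\ln n$, and in neither case can the user choose the accuracy.

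**Contributions.** We remove the spectral assumption and make the error arbitrarily small. For each fixed accuracy we keep determinism, linear running time and constant update time.

- We replace (1) by bounds $H_k-\kappa/k\le H\le H_k$, valid for all weighted graphs and all $k\ge1$. Here $H_k$ depends on closed walks of length at most $k$, and $\kappa\le1$ is explicit. The width $\kappa/k$ is asymptotically sharp for every $k$ (Theorem 1).
- One random walk of expected length below $3.62$ gives an unbiased estimate of $H$ with variance at most $4/3$ (Theorem 2). The resulting query cost is optimal (Theorem 5).
- A deterministic algorithm attains error $\varepsilon$ in time nearly linear in $m/\varepsilon$ (Theorem 3). It handles each insertion, deletion or reweighting of an edge in worst-case time depending only on $\varepsilon$ (Theorem 4).

**Related Work.** The closest result is due to Liu et al. (2021). They compare $H$ with the entropy $H_1$ of the normalized degrees. In the notation of Section 2.1, they prove
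$$0\le H_1-H\le \operatorname{tr}(W^2)/(S\min_i s_i).$$
This bound is at most $1$ for unweighted graphs, but it is unbounded for weighted ones. The case $k=1$ of Theorem 1 improves it and gives the optimal universal constant $\ln2$. Choi et al. (2020) refine the quadratic approximation behind FINGER. Section 3 shows that formulas of these kinds cannot reach error $0.04$.

Adjustable accuracy is available from randomized trace estimation combined with polynomial approximation, Krylov methods or linear solvers (Musco et al., 2018; Kontopoulou et al., 2020; Tsitsulin et al., 2020; Benzi et al., 2023). These methods are static and make repeated passes over the matrix, so their overhead multiplies $m$. In Theorem 2 it is added to $m$. The deterministic probing method of Benzi et al. (2023) has error at most $n\lambda_{\max}/(2(d^2-1))$. It evaluates one quadratic form per color of a distance-$d$ coloring, which can have $n$ colors.

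For regular graphs one could also estimate the whole normalized spectrum. Wasserstein accuracy $\varepsilon$ takes $2^{\Theta(1/\varepsilon)}$ local queries (Cohen-Steiner et al., 2018; Li et al., 2026). The deterministic algorithm of Jin et al. (2024) takes time $n\,2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. We know of no earlier linear-time deterministic approximation scheme for the VNGE of general graphs, and of no earlier scheme with constant update time.

Several of our tools are borrowed.

- Return-probability series, and local estimators based on them, were developed for counting spanning trees by Lyons (2005) and Lyons and Oveis Gharan (2018).
- Benzi et al. (2023) use a resolvent integral for the entropy, and a power series around a single scalar shift. We expand around the degree matrix instead, and show that the remainder is controlled however uneven the degrees are.
- Sampling one term of a series is a standard way to avoid bias (Rhee and Glynn, 2015).
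- The push operation comes from local PageRank computation (Andersen et al., 2006), and Zhang et al. (2016) use it on changing graphs.
- Our edge pruning is a scale-dependent version of the rule of Jin et al. (2024).

## 2. CLOVE: Theory and Algorithms

### 2.1 Background and Preliminaries

Let $\mathcal G$ be the class of simple undirected graphs with positive edge weights and at least one edge. For $G\in\mathcal G$, write $W=(w_{ij})$ for the weight matrix and $s_i=\sum_jw_{ij}$ for the strength of node $i$. Put $D=\operatorname{diag}(s_i)$, $L=D-W$ and $S=\sum_is_i$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $L/S$, then
$$H=-\sum_i\lambda_i\ln\lambda_i,$$
with $0\ln 0=0$. The FINGER proxies are $\widehat H=-Q\ln\lambda_{\max}$ and $\widetilde H=-Q\ln(2\max_is_i/S)$. Isolated nodes affect none of these quantities, and we omit them whenever we divide by a strength.

Let $X_0,X_1,\dots$ be the random walk with transition matrix $P=D^{-1}W$, started from its stationary law $p_i=s_i/S$. Define
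$$
H_1=-\sum_ip_i\ln p_i,\qquad \kappa=\sum_ip_i\sum_jP_{ij}^2\le1 .
$$
For an unweighted graph without isolated nodes, $\kappa$ is the reciprocal of the average degree.

For $t>0$ put
$$
a_i=\frac{s_i}{s_i+t},\qquad b_i=\frac{t}{s_i+t},\qquad M_t=(D+tI)^{-1}W,\qquad K_t=t(L+tI)^{-1}.
$$
The matrix $K_t$ is the forest matrix of Chebotarev and Shamis (1997). The rows of $M_t$ sum to $a_i<1$, so
$$
K_t=\sum_{k\ge0}M_t^k\operatorname{diag}(b). \tag{2}
$$
Thus $K_t$ is symmetric and entrywise nonnegative, and $[K_t]_{ii}\ge b_i$. Its rows and columns sum to $1$ because $L\mathbf 1=0$.

Running times count real arithmetic operations, including $\ln$, $\exp$, floor and uniform random draws. Accessing a table entry by a constant number of integer keys, such as an edge by its ends, counts as one step. Using search trees for the tables would cost a logarithmic factor. All proofs are in the supplementary material.

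### 2.2 Approximation of von Neumann Graph Entropy by Closed Walks

We first express the difference between $H_1$ and $H$ through $K_t$.

**Lemma 1 (Integral form of $H$).** *For $G\in\mathcal G$, let $\Phi(t)=\operatorname{tr}K_t-\sum_ib_i$, and let $w_i$ be the $i$th column of $W$. Then*
$$
H=H_1-\frac1S\int_0^\infty\Phi(t)\,dt,\qquad \Phi(t)=\sum_i\frac{w_i^{\mathsf T}K_tw_i}{(s_i+t)^2}.
$$

Substituting (2) sorts the integral by walk length. For $k\ge2$ define
$$
T_k=\frac1{kS}\int_0^\infty\operatorname{tr}(M_t^k)\,dt,\qquad H_k=H_1-\sum_{j=2}^kT_j .
$$

**Theorem 1 (Approximation bounds of every order).** *For every $G\in\mathcal G$,*
$$
H=H_1-\sum_{k\ge2}T_k,\qquad 0\le T_k\le\frac{\Pr[X_k=X_0]}{k(k-1)}\le\frac{\kappa}{k(k-1)} .
$$
*Consequently, for every $k\ge1$,*
$$
H_k-\frac\kappa k\;\le\;H\;\le\;H_k. \tag{3}
$$
*Moreover, $H\ge H_1-\ln2$, with equality for weighted matchings. For unweighted complete graphs, $H_k-H=(1-o(1))\kappa/k$ as $n\to\infty$.*

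The first correction has a closed form that takes linear time:
$$
H_2=H_1-\frac1S\sum_{\text{edges }\{i,j\}}w_{ij}^2\,\frac{\ln s_i-\ln s_j}{s_i-s_j},
$$
where the fraction means $1/s_i$ if $s_i=s_j$.

**Corollary 1 (Comparison with FINGER and relative error).** *Every $G\in\mathcal G$ satisfies $\widetilde H\le H_1-\ln2\le H\le H_1$. If no edge carries more than half of the total edge weight, then $H\ge3/8$, so an additive error $\varepsilon$ is a relative error of at most $8\varepsilon/3$.*

The second statement covers every unweighted graph with at least two edges.

### 2.3 CLOVE-Walk: Unbiased Approximation Using Short Random Walks

Enumerating closed walks becomes expensive as $k$ grows. Algorithm 1 samples them instead.

> **Algorithm 1: CLOVE-Walk (one sample)**
>
> 1. Draw $U,V$ independently and uniformly from $(0,1)$. Set $k=1+\lfloor V^{-2/3}\rfloor$ and $q_k=(k-1)^{-3/2}-k^{-3/2}$.
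> 2. Draw the stationary walk $X_0,\dots,X_k$. If $X_k\ne X_0$, return $Z=0$.
> 3. Set $\bar s=\frac1k\sum_{j=0}^{k-1}s_{X_j}$ and $\tau=\bar s\,(U^{-1/(k-1)}-1)$, and compute
> $$\omega=\Big(1+\frac\tau{\bar s}\Big)^k\prod_{j=0}^{k-1}\frac{s_{X_j}}{s_{X_j}+\tau}.$$
> 4. Return $Z=\omega/(k(k-1)q_k)$.

Let $H_{\rm walk}$ be $H_1$ minus the mean of $N$ independent samples.

**Theorem 2 (Unbiased estimation).** *For every $G\in\mathcal G$, the expected walk length in Algorithm 1 is $1+\zeta(3/2)<3.62$, and*
$$
\mathbb E\,H_{\rm walk}=H,\qquad \operatorname{Var}H_{\rm walk}\le\frac{4\kappa}{3N}.
$$
*After $O(n+m)$ preprocessing, computing $H_{\rm walk}$ takes expected time $O(N)$. On a changing unweighted graph, the same query time is available with $O(1)$ time per edge change. On a changing weighted graph, these two costs are multiplied by $O(\log n)$.*

By Chebyshev's inequality, $N=\lceil4/\varepsilon^2\rceil$ gives error at most $\varepsilon$ with probability at least $2/3$. A median of $O(\log(1/\delta))$ repetitions raises this probability to $1-\delta$. Taking $N=m$ matches the linear running time of FINGER and gives root-mean-square error at most $\sqrt{4/(3m)}$.

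### 2.4 CLOVE-Push: Deterministic and Incremental Approximation

Our second algorithm evaluates the integral in Lemma 1 on a geometric grid. Given $\varepsilon\in(0,1]$, set
$$
\Lambda=\ln(e/\varepsilon),\qquad\theta=\frac{\varepsilon}{100\Lambda},\qquad h=\frac1{\ln(1/\theta)} .
$$
The *levels* are the numbers $t=e^{h\ell}$ with $\ell\in\mathbb Z$. At level $t$:

- a node $v$ is *active* if $\theta t\le s_v\le t/\theta$;
- an edge $\{u,v\}$ is *kept* if both ends are active and $w_{uv}\ge\theta\,(t+\max\{s_u,s_v\})$.

Each node is active at no more than $B=1+2\ln^2(1/\theta)$ levels. At each level it has fewer than $1/\theta$ kept edges.

Let $W'$ be the weight matrix of the kept edges, and put $A=I+(D-W')/t$. The matrix $D$ still holds the original strengths. Algorithm 2 builds a sparse approximation $y$ to each relevant column $A^{-1}e_i$, together with its residual $r=e_i-Ay$.

> **Algorithm 2: CLOVE-Push**
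>
> To *push* a node $v$, let $x=b_vr_v$, add $x$ to $y_v$, set $r_v=0$, and add $w_{uv}x/t$ to $r_u$ for each kept edge $\{u,v\}$.
>
> 1. For each node $i$ (the *source*) and each level $t$ at which it is active:
>    - Set $y=0$ and $r=e_i$, and push $i$.
>    - While some node $v$ has $b_vr_v\ge\theta$, push $v$.
>    - Record $\phi_i(t)=y_i-b_i+y^{\mathsf T}r$.
> 2. Return $H_{\rm push}=H_1-\frac hS\sum_{i,t}t\,\phi_i(t)$.

**Theorem 3 (Deterministic approximation scheme).** *For every $G\in\mathcal G$ and $\varepsilon\in(0,1]$, Algorithm 2 runs in time $O(n+m\varepsilon^{-1}\Lambda^3)$, and $|H_{\rm push}-H|\le\varepsilon$.*

The columns of $K_t$ sum to one, so each source pushes few nodes. Its rows also sum to one, so each node is pushed by few sources. The second fact limits the work caused by a change to the graph.

**Theorem 4 (Incremental update).** *Suppose that $G\in\mathcal G$ undergoes a sequence of changes, each of which inserts, deletes or arbitrarily reweights one edge and leaves the graph in $\mathcal G$. After preprocessing within the time bound of Theorem 3, a deterministic algorithm maintains a number within $\varepsilon$ of the current $H$, in worst-case time $O(\varepsilon^{-3}\Lambda^5)$ per change.*

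The error does not accumulate, and the changes may depend on earlier outputs.

### 2.5 Fast and Incremental Computation of Jensen-Shannon Distance

For $G,G'\in\mathcal G$ on a common node set, let $\overline G$ have the average of their weight matrices. Following Chen et al. (2019), put
$$\mathsf{JSdiv}=H(\overline G)-\tfrac12[H(G)+H(G')].$$
This is the quantum Jensen-Shannon divergence when the two graphs have equal total weight. In general we set $\mathsf{JSdist}=\sqrt{\max\{0,\mathsf{JSdiv}\}}$.

**Corollary 2 (Jensen-Shannon distance).** *One can deterministically compute $\mathsf{JSdiv}$ within $2\varepsilon$, and $\mathsf{JSdist}$ within $\sqrt{2\varepsilon}$, in time $O(n+m\varepsilon^{-1}\Lambda^3)$, where $m$ counts the edges of $\overline G$. If the structure of Theorem 4 is available for $G$, and $G'$ differs from $G$ in $\Delta m\geq 1$ edges, the time is $O(\Delta m\,\varepsilon^{-3}\Lambda^5)$.*

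The corresponding FINGER guarantee for the distance is $o(\sqrt{\ln n})$, under its spectral assumptions.

## 3. Examples and Lower Bounds

**The effect of an unbalanced spectrum.** For the star on $n$ nodes, $H=\frac12\ln n+\ln2+o(1)$. The lower bound in (1) is $O(1)$ and the upper bound is $(\frac32+o(1))\ln n$. Also $\widehat H\le\ln2$ and $\widetilde H=0$. By contrast, the interval (3) has width at most $1/k$.

**The limits of degree information.** Split the nodes into $R$ blocks of six, and make each block either a hexagon or two disjoint triangles. The Laplacian spectra of these two types are $(0,1,1,3,3,4)$ and $(0,0,3,3,3,3)$. If a fraction $f$ of the blocks is of the second type, then
$$
H=\ln(12R)-\frac{6\ln3+8\ln2}{12}-\gamma f,\qquad\gamma=\frac1{12}\ln\frac{729}{256}>0.087. \tag{4}
$$
For $f<1$, these graphs have the same degrees, edge weights, $Q$ and $\lambda_{\max}$. For large $R$, every formula in those quantities therefore errs by more than $0.04$ on one of them.

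**The dependence on $\varepsilon$.** A *query* returns the neighbors of a chosen node, or the weight of a chosen pair of nodes.

**Theorem 5 (Lower bounds).**

*(a) There are constants $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $n\ge C/\varepsilon^2$ be a multiple of six. Any algorithm that estimates $H$ within $\varepsilon$, with probability at least $2/3$, on all unweighted $2$-regular graphs with $n$ nodes makes at least $c/\varepsilon^2$ queries in the worst case.*

*(b) Counting the triangles of a graph with $n\ge2$ nodes and $m$ edges reduces, in time $O(n+m)$, to approximating within $n^{-16}/12$ the VNGE of a graph with $n+1$ nodes, $n+m$ edges and integer weights at most $n^5$.*

Part (a) shows that the sampling cost in Theorem 2 is optimal even when all degrees are known in advance. Part (b) adapts a reduction of Musco et al. (2018). It shows that a running time of $(n+m)\varepsilon^{-o(1)}$ would give an almost-linear-time algorithm for counting triangles.

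## 4. Conclusion

The VNGE of every weighted graph can be approximated to any fixed additive accuracy in deterministic linear time, and maintained in constant worst-case time per edge change. With randomness, linear time gives error $O(m^{-1/2})$. None of these guarantees needs a spectral assumption. We have not optimized constants or run experiments. The best exponents of $1/\varepsilon$ in Theorems 3 and 4 remain open.

## References

- Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
- Benzi, M., Rinelli, M., and Simunec, I. Computation of the von Neumann entropy of large matrices via trace estimators and rational Krylov methods. *Numer. Math.* 155, 2023.
- Braunstein, S. L., Ghosh, S., and Severini, S. The Laplacian of a graph as a density matrix: a basic combinatorial approach to separability of mixed states. *Ann. Comb.* 10, 2006.
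- Chebotarev, P. and Shamis, E. The matrix-forest theorem and measuring relations in small social groups. *Autom. Remote Control* 58, 1997.
- Chen, P.-Y., Wu, L., Liu, S., and Rajapakse, I. Fast incremental von Neumann graph entropy computation: theory, algorithm, and applications. *ICML*, 2019. arXiv:1805.11769.
- Choi, H., He, J., Hu, H., and Shi, Y. Fast computation of von Neumann entropy for large-scale graphs via quadratic approximations. *Linear Algebra Appl.* 585, 2020.
- Cohen-Steiner, D., Kong, W., Sohler, C., and Valiant, G. Approximating the spectrum of a graph. *KDD*, 2018.
- De Domenico, M., Nicosia, V., Arenas, A., and Latora, V. Structural reducibility of multilayer networks. *Nat. Commun.* 6, 2015.
- Jin, Y., Karmarkar, I., Musco, C., Sidford, A., and Singh, A. V. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521, 2024.
- Kontopoulou, E.-M., Dexter, G.-P., Szpankowski, W., Grama, A., and Drineas, P. Randomized linear algebra approaches to estimate the von Neumann entropy of density matrices. *IEEE Trans. Inf. Theory* 66, 2020.
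- Li, R.-H., Liao, M., and Yang, Y. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769, 2026.
- Liu, X., Fu, L., and Wang, X. Bridging the gap between von Neumann graph entropy and structural information: theory and applications. *WWW*, 2021.
- Lyons, R. Asymptotic enumeration of spanning trees. *Combin. Probab. Comput.* 14, 2005.
- Lyons, R. and Oveis Gharan, S. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.
- Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D. P. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. *ITCS*, 2018.
- Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
- Trefethen, L. N. and Weideman, J. A. C. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.
- Tsitsulin, A., Munkhoeva, M., and Perozzi, B. Just SLaQ when you approximate: accurate spectral distances for web-scale graphs. *WWW*, 2020.
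- Vose, M. D. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Softw. Eng.* 17, 1991.
- Zhang, H., Lofgren, P., and Goel, A. Approximate personalized PageRank on dynamic graphs. *KDD*, 2016.

---

# Supplementary Material

Inequalities between vectors or matrices are entrywise. The positive semidefinite order is written $\preceq$.

## A. Proof of Lemma 1

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $L$. Since $\sum_j\mu_j=\sum_is_i=S$,
$$
S(H_1-H)=\sum_j\mu_j\ln\mu_j-\sum_is_i\ln s_i. \tag{S1}
$$
For $x\ge0$ and $R>0$,
$$
\int_0^R\frac{t\,dt}{x+t}=R-x\ln R-x\ln(1+x/R)+x\ln x .
$$
Sum this over $x=\mu_j$ and subtract the sum over $x=s_i$. The terms $R$ and $x\ln R$ cancel, and $x\ln(1+x/R)\to0$ as $R\to\infty$. Hence $\int_0^\infty\Phi(t)\,dt$ equals (S1).

For the second identity, put $F=(L+tI)^{-1}$ and $F_0=(D+tI)^{-1}$. Applying the resolvent identity twice gives
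$$F=F_0+F_0WF_0+F_0WFWF_0.$$
The middle term has zero diagonal. Multiplying by $t$ and taking traces proves the claim. This computation also holds for complex $t$ with $\operatorname{Re}t>0$. ∎

## B. Proof of Theorem 1

**The expansion.** By (2) and $\operatorname{tr}M_t=0$,
$$\Phi(t)=\sum_{k\ge2}\operatorname{tr}\big(M_t^k\operatorname{diag}(b)\big),$$
and every term is nonnegative. Since $\frac{d}{dt}M_t=-(D+tI)^{-1}M_t$, the $k$th term equals $-\frac tk\frac d{dt}\operatorname{tr}M_t^k$.

Integrate by parts. The boundary terms vanish, because $\operatorname{tr}M_t^k$ is bounded near $0$ and is $O(t^{-k})$ at infinity. So the $k$th term integrates to $ST_k$. Tonelli's theorem and Lemma 1 give $H=H_1-\sum_{k\ge2}T_k$.

**The size of each term.** For a sequence of nodes $v=(v_0,\dots,v_{k-1})$, put
$$
P(v)=P_{v_0v_1}\cdots P_{v_{k-1}v_0},\qquad \bar s(v)=\frac1k\sum_js_{v_j},\qquad J(v)=\int_0^\infty\prod_j\frac{s_{v_j}}{s_{v_j}+t}\,dt .
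$$
Since $M_t=\operatorname{diag}(a)P$, we have $kST_k=\sum_vP(v)J(v)$.

The three functions above are invariant under cyclic shifts of $v$, and $s_{v_0}/\bar s(v)$ averages to $1$ over the $k$ shifts. We may therefore insert this factor in the sum, which gives
$$
T_k=\frac1k\sum_vp_{v_0}P(v)\,\frac{J(v)}{\bar s(v)}. \tag{S2}
$$

Fix $v$, and define $\tau$ and $\omega$ as in Step 3 of Algorithm 1, with $v_j$ in place of $X_j$. The function $s\mapsto\ln\frac s{s+\tau}$ has second derivative $(s+\tau)^{-2}-s^{-2}\le0$. Jensen's inequality therefore gives $0\le\omega\le1$.

The variable $\tau$ has density $\frac{k-1}{\bar s}(1+t/\bar s)^{-k}$ on $(0,\infty)$. Hence $\mathbb E\,\omega=(k-1)J(v)/\bar s(v)$. Also, $p_{v_0}P(v)$ is the probability that $(X_0,\dots,X_k)=(v_0,\dots,v_{k-1},v_0)$. For fixed $k$, equation (S2) thus becomes
$$
T_k=\frac{\mathbb E\big[\mathbf 1\{X_k=X_0\}\,\omega\big]}{k(k-1)}\le\frac{\Pr[X_k=X_0]}{k(k-1)}. \tag{S3}
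$$

The symmetric matrix $\Pi=D^{1/2}PD^{-1/2}$ has spectrum in $[-1,1]$, so $\Pi^k\preceq\Pi^2$ for $k\ge2$. Its powers have the same diagonals as those of $P$. Using $p_iP_{ij}=p_jP_{ji}$, we obtain
$$
\Pr[X_k=X_0]=\sum_ip_i[\Pi^k]_{ii}\le\sum_{i,j}p_iP_{ij}P_{ji}=\kappa .
$$
Now (3) follows from $\sum_{j>k}\frac1{j(j-1)}=\frac1k$.

**The constant $\ln 2$.** The matrix $D+W$ is positive semidefinite, so $L\preceq2D$. The logarithm is operator monotone and $L$ is positive semidefinite. Hence, for $\delta>0$,
$$
\operatorname{tr}\big(L\ln(L+\delta I)\big)\le\operatorname{tr}\big(L\ln(2D+\delta I)\big)=\sum_is_i\ln(2s_i+\delta).
$$
Letting $\delta\to0$ and using (S1) gives $H_1-H\le\ln2$. In a matching, an edge of weight $w$ contributes eigenvalues $0,2w$ and strengths $w,w$, so equality holds.

**Complete graphs.** Here all strengths are equal, so $\omega=1$. Also $\kappa=1/(n-1)$. For $j\ge2$,
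$$
\Pr[X_j=X_0]=\frac1n+\frac{n-1}n\Big(\frac{-1}{n-1}\Big)^j\ge\frac1n-\frac1{n(n-1)^2}.
$$
The right side is $(1-o(1))\kappa$, uniformly in $j$. Summing the identity in (S3) over $j>k$ completes the proof. ∎

## C. Proof of Corollary 1

Every $p_i$ is at most $1/2$, and $0\le Q\le1$. Therefore
$$\widetilde H\le-\ln(2\max_ip_i)\le H_1-\ln2.$$
The other two inequalities in the chain are part of Theorem 1.

For an edge $e=\{i,j\}$, let $x_e=2w_{ij}/S$ and $\xi_e=(e_i-e_j)/\sqrt2$. Then $\sum_ex_e=1$ and $L/S=\sum_ex_e\xi_e\xi_e^{\mathsf T}$. Distinct edges satisfy $|\xi_e^{\mathsf T}\xi_f|\le1/2$, so
$$\sum_i\lambda_i^2\le\tfrac14+\tfrac34\sum_ex_e^2.$$
Since $-\lambda\ln\lambda\ge\lambda(1-\lambda)$, we get $H\ge Q\ge\frac34(1-\max_ex_e)$. This is at least $3/8$ under the hypothesis. ∎

## D. Proof of Theorem 2

For integers $j\ge1$ we have $\Pr[k\ge j+1]=j^{-3/2}$. So the length takes each value $k\ge2$ with probability $q_k$, and its mean is $1+\zeta(3/2)$. By (S3),
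$$\mathbb EZ=\sum_{k\ge2}T_k=H_1-H.$$
Since $\omega\le1$ and $\Pr[X_k=X_0]\le\kappa$,
$$
\mathbb EZ^2\le\kappa\sum_{k\ge2}\frac1{k^2(k-1)^2q_k}.
$$
Put $\alpha=\sqrt{k-1}$ and $\beta=\sqrt k$, so that $\beta-\alpha=1/(\alpha+\beta)$. Then
$$
q_k=\frac{\alpha^2+\alpha\beta+\beta^2}{(\alpha+\beta)(\alpha\beta)^3}\ge\frac{3(\alpha+\beta)}{4(\alpha\beta)^3},
\qquad\text{so}\qquad
\frac1{(\alpha\beta)^4q_k}\le\frac43\Big(\frac1\alpha-\frac1\beta\Big).
$$
The sum telescopes, giving $\mathbb EZ^2\le4\kappa/3$. This proves the claims about the mean and the variance.

An alias table for a finite distribution is built in linear time and gives samples in constant time (Vose, 1991). Build one for $p$, and one for the neighbors of each node. A sample of $Z$ then costs $O(k)$, which has constant expectation.

When an edge changes, $H_1=\ln S-\frac1S\sum_is_i\ln s_i$ is updated in constant time. For unweighted graphs, store the edge set and each neighbor set in an array, and delete an entry by swapping it with the last one. A uniform end of a uniform edge has law $p$, so all draws and updates take constant time. For weighted graphs, use balanced trees that store subtree weights. These support draws and updates in time $O(\log n)$. ∎

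## E. Proof of Theorem 3

We bound three errors in turn: from pruning edges, from stopping the pushes, and from discretizing the integral. Put
$$\psi(z)=\min\{z^2,\theta z,1\}.$$
In Sections E.1 and E.2 the level $t$ is fixed, and we write $K=K_t$ and $K'=A^{-1}$. The series (2) with $W'$ in place of $W$ represents $K'$. Hence
$$
\operatorname{diag}(b)\le K'\le K. \tag{S4}
$$

### E.1 Pruning

**Lemma S1.** $\;0\le\operatorname{tr}K-\operatorname{tr}K'\le4\sum_v\psi(s_v/t)$.

*Proof.* The lower bound follows from (S4).

Let $\mathcal U=\{v:s_v>t/\theta\}$. Obtain $W''$ from $W$ by deleting all edges that meet $\mathcal U$, and put $K''=t(D-W''+tI)^{-1}$. As in (S4), we have $K'\le K''\le K$.

Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of the principal submatrix of $L$ on the complement of $\mathcal U$. This submatrix is a block of the block-diagonal matrix $D-W''$. Cauchy interlacing gives $\nu_j\le\mu_{j+|\mathcal U|}$, so
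$$
\operatorname{tr}K\le|\mathcal U|+\sum_j\frac t{t+\nu_j}\le|\mathcal U|+\operatorname{tr}K''. \tag{S5}
$$

Next let $E=W''-W'\ge0$. From $K''-K'=K''EK'/t$ we get
$$
\operatorname{tr}K''-\operatorname{tr}K'\le\frac1t\sum_{u\ne v}E_{uv}[K^2]_{uv}.
$$
An edge of $E$ has both ends outside $\mathcal U$. It must fail the weight condition for being kept, since that condition would force both strengths to be at least $\theta t$ and so make both ends active. Charge the edge to an end $u$ of larger strength. Then
$$E_{uv}\le\min\{\theta(t+s_u),\,s_u\}.$$
The matrix $K^2$ is symmetric and stochastic, and $[K^2]_{uu}\ge b_u^2$. Thus $\sum_{v\ne u}[K^2]_{uv}\le1-b_u^2\le2a_u$. Each edge appears twice in the sum over $u\ne v$, so
$$
\operatorname{tr}K''-\operatorname{tr}K'\le\frac4t\sum_{u\notin\mathcal U}a_u\min\{\theta(t+s_u),s_u\}\le4\sum_{u\notin\mathcal U}\min\Big\{\frac{\theta s_u}t,\frac{s_u^2}{t^2}\Big\}.
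$$
For $u\notin\mathcal U$ the last minimum equals $\psi(s_u/t)$. For $u\in\mathcal U$ we have $\psi(s_u/t)=1$. Adding (S5) proves the lemma. ∎

### E.2 Sparse columns

Call a vector $y$ *valid for $i$* if it and its residual $r=e_i-Ay$ satisfy the following two conditions.

- **(V1)** $y_i\ge b_i$, and for each $v\ne i$ either $y_v=0$ or $y_v\ge\theta$.
- **(V2)** $0\le b_vr_v<\theta$ for every $v$.

Its *value* is $\phi_i=y_i-b_i+y^{\mathsf T}r$.

Note that $A_{vv}=1/b_v$. For an inactive node $i$, the vector $b_ie_i$ is therefore valid, with zero residual and zero value. We always use this vector for inactive nodes, without storing it.

If $v$ has no kept edge, then $r_v=\mathbf 1\{v=i\}-y_v/b_v$. Conditions (V1) and (V2) then force
$$
r_v=0,\qquad\text{and also } y_v=0\text{ if }v\ne i. \tag{S6}
$$

**Lemma S2.** *For each node $i$, let $y^i$ be any vector valid for $i$, with residual $r^i$ and value $\phi_i$.*

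*(a) Each $y^i$ has at most $1+1/\theta$ nonzero entries. Each node lies in the support of at most $1+1/\theta$ of these vectors.*

*(b) $\;0\le\operatorname{tr}K'-\sum_i(b_i+\phi_i)\le\sum_v\psi(s_v/t)$.*

*Proof.* By the definition of the residual,
$$
K'e_i=y^i+K'r^i. \tag{S7}
$$
Since $r^i\ge0$, this gives $0\le y^i_v\le K'_{vi}\le K_{vi}$. Part (a) follows from (V1), because the rows and columns of $K$ sum to one.

Using (S7) twice, together with the symmetry of $K'$, gives the standard identity
$$
K'_{ii}=y^i_i+(K'e_i)^{\mathsf T}r^i=b_i+\phi_i+(r^i)^{\mathsf T}K'r^i .
$$
So the quantity in (b) equals $\sum_v\sum_ir^i_v\,(K'_{vi}-y^i_v)$, in which every factor is nonnegative.

Inactive nodes $v$ contribute nothing, by (S6). For active $v$, we have $r_v^i<\theta/b_v$ and
$$\sum_i(K'_{vi}-y^i_v)\le1-y_v^v\le1-b_v.$$
The contribution of $v$ is therefore at most $\theta(1-b_v)/b_v=\theta s_v/t$. This equals $\psi(s_v/t)$ because $v$ is active. ∎

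### E.3 Discretization and total error

We use Theorem 5.1 of Trefethen and Weideman (2014), which states the following. Suppose that $g$ is analytic in the strip $|\operatorname{Im}x|<\sigma$ and tends to zero uniformly there as $|x|\to\infty$. Suppose also that the integral of $|g|$ along each horizontal line in the strip is at most $C_g$. Then
$$
\Big|h\sum_{\ell\in\mathbb Z}g(h\ell)-\int_{\mathbb R}g\Big|\le\frac{2C_g}{e^{2\pi\sigma/h}-1}.
$$

Take $g(x)=e^x\Phi(e^x)$ and $\sigma=\pi/2$. In this strip $t=e^x$ has positive real part. The matrix $K_t$ is normal with eigenvalues $t/(t+\mu_j)$, so $\|K_t\|_2\le1$. Also $\|w_i\|_2\le s_i$ and $|s_i+t|^2\ge s_i^2+|t|^2$. Lemma 1 now gives
$$|g(x)|\le\sum_i\frac{s_i^2|t|}{s_i^2+|t|^2}.$$
So the hypotheses hold with $C_g=\pi S/2$. With the sum taken over all levels, and using $\theta\le1/100$,
$$
\Big|\frac hS\sum_tt\,\Phi(t)-(H_1-H)\Big|\le\frac\pi{\theta^{-\pi^2}-1}\le\theta. \tag{S8}
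$$

For any valid vectors, Lemmas S1 and S2 give
$$0\le\Phi(t)-\sum_i\phi_i(t)\le5\sum_v\psi(s_v/t).$$
For $s>0$ we have $t\psi(s/t)=\min\{s^2/t,\theta s,t\}$. The levels below $\theta s$ and the levels above $s/\theta$ each contribute a geometric sum of at most $\theta s/(1-e^{-h})\le2\theta s/h$. The remaining levels contribute at most $B\theta s$. Since $h\le1$,
$$h\sum_tt\,\psi(s/t)\le\theta s\,\big(5+2\ln(1/\theta)\big).$$
Sum over the nodes and combine with (S8). Since $\ln(1/\theta)=\ln100+\ln\Lambda+\Lambda-1\le5\Lambda$, we obtain
$$
|H_{\rm push}-H|\le\theta\big(26+10\ln(1/\theta)\big)\le76\,\theta\Lambda\le\varepsilon. \tag{S9}
$$
This bound uses only the validity of the vectors, and not how they were obtained.

### E.4 Validity and running time

A push preserves the relations $r=e_i-Ay$ and $r\ge0$. By (S7) and (S4), we have $0\le y\le Ke_i$ throughout the run.

Every push after the first adds at least $\theta$ to one coordinate of $y$. Column $i$ of $K$ sums to one, so the run ends after at most $1+1/\theta$ pushes. The final vector satisfies (V1) and (V2), so (S9) applies.

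Row $v$ of $K$ also sums to one. Hence, at a given level, all sources together push $v$ at most $1+1/\theta$ times. Only active nodes are ever pushed.

Keep a queue of the nodes with $b_vr_v\ge\theta$. A push at $v$ then costs a constant plus a constant per kept edge at $v$. Each nonisolated node $v$ is active at no more than $B$ levels. It therefore accounts for time $O(B\theta^{-1}\deg v)$, including the construction of its lists of kept edges. The total is
$$O(n+mB/\theta)=O(n+m\varepsilon^{-1}\Lambda^3).\qquad∎$$

## F. Proof of Theorem 4

By (S9), it suffices to keep a valid vector for every active source at every level.

**Stored data.** For each node and each level at which it is active, store:

- its valid vector and the value of that vector;
- its list of kept edges;
- the list of sources whose vectors are nonzero at this node.

Lists are doubly linked, with cross pointers. Also store $S$, $\sum_is_i\ln s_i$ and $\sum_{i,t}t\phi_i(t)$, which determine $H_{\rm push}$. Finally, group the edges at each node into buckets according to $\lfloor\log_2w\rfloor$.

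Suppose that $w_{uv}$ changes. Only the strengths $s_u$ and $s_v$ change. So at every level, $A$ changes only in the rows and columns indexed by $u$ and $v$.

Consider a level at which both nodes are inactive before and after the change. By (S6), all stored vectors and their residuals vanish at $u$ and $v$. The kept edges at this level do not change, so all stored vectors remain valid with the same values. There are at most $4B$ other levels. We describe the work at one of them.

**Step 1: update the kept edges.** Remove the old kept edges at $u$ and $v$. There are fewer than $2/\theta$ of them.

A new kept edge at an active node $x\in\{u,v\}$ has weight in $[\theta s_x,s_x]$. This interval meets $O(\log(1/\theta))$ buckets. Every edge in those buckets weighs more than $\theta s_x/2$, so they hold fewer than $2/\theta$ edges. Test each of these edges. The step takes time $O(1/\theta)$.

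**Step 2: mark sources.** Mark:

1. the nodes $u$ and $v$;
2. every source whose stored vector is nonzero at $u$ or $v$;
3. every other active source $i$ with $b_xr_x^i\ge\theta$ for some $x\in\{u,v\}$, where $b$ and $r^i=e_i-Ay^i$ refer to the new graph.

By Lemma S2(a) for the old graph, the first two classes have $O(1/\theta)$ members. They can be read from the stored lists.

Let $i$ be an active source outside these two classes, so that $y_u^i=y_v^i=0$. For $z\notin\{u,v\}$, neither $r^i_z$ nor $b_z$ has changed. For $x\in\{u,v\}$, the new residual is
$$
r^i_x=\frac1t\sum_zW'_{xz}\,y^i_z\ge0. \tag{S10}
$$
So if $i$ is unmarked, $y^i$ is still valid. Its value is unchanged, because its residual has changed only outside its support.

If $i$ is in the third class, its whole new residual is still nonnegative. Applying (S7) and (S4) in the new graph gives
$$K_{xi}\ge K'_{xi}\ge K'_{xx}r_x^i\ge b_xr_x^i\ge\theta.$$
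Row $x$ of $K$ sums to one, so the third class has at most $2/\theta$ members.

To find them, accumulate the sums (S10). There are fewer than $1/\theta$ kept neighbors $z$ of $x$, and each has at most $1+1/\theta$ sources in its list. This takes time $O(\theta^{-2})$.

**Step 3: recompute.** Discard the stored vectors of the marked sources. For each marked source that is now active, rerun the pushes of Algorithm 2, and update the lists and sums. By Section E.4, one run makes $O(1/\theta)$ pushes, each of cost $O(1/\theta)$. There are $O(1/\theta)$ runs, so the step takes time $O(\theta^{-3})$.

All vectors are now valid for the new graph. Summing over the affected levels, the time is $O(B\theta^{-3})=O(\varepsilon^{-3}\Lambda^5)$. ∎

## G. Proof of Corollary 2

For the first claim, apply Theorem 3 to $G$, $\overline G$ and $G'$.

For the second, read the estimate for $G$. Move each changed weight halfway to its new value, and read the estimate for $\overline G$. Then complete the changes and read the estimate for $G'$. This takes $2\Delta m$ updates.

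In both cases the error in $\mathsf{JSdiv}$ is at most $2\varepsilon$. The bound for $\mathsf{JSdist}$ follows from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ for $x,y\ge0$. ∎

## H. Proof of Theorem 5

**(a)** Use the graphs in (4), with $R=n/6$ and a fixed labeling of each block type. Put $\eta=2\varepsilon/\gamma$, and assume that $\eta\le1/4$ and $R\ge100/\eta^2$. Consider two distributions on these graphs. Each block is independently of the second type, with probability $\frac12+\eta$ in one distribution and $\frac12-\eta$ in the other.

By Chebyshev's inequality, $|f-\mathbb Ef|<\eta/2$ with probability at least $0.99$. By (4), an estimate of $H$ within $\varepsilon$ determines $f$ within $\eta/2$. The algorithm therefore identifies each distribution with probability above $0.65$. So the two laws of its transcript have total variation distance at least $0.3$.

A query reveals the type of at most one block. Hence an algorithm making $q$ queries can be simulated from $q$ independent coin flips. The relative entropy between the two coins is
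$$2\eta\ln\frac{1+2\eta}{1-2\eta}\le16\eta^2.$$
Pinsker's inequality gives $0.3\le\sqrt{8q\eta^2}$. Thus $q\ge c/\varepsilon^2$ for an absolute constant $c>0$.

**(b)** Let the given unweighted graph have degrees $d_i$, Laplacian eigenvalues $0=\mu_1\le\dots\le\mu_n\le n$, and $T$ triangles. Add a new node, joined to every old node by an edge of weight $M=n^5$. The new Laplacian has eigenvalues $0$, $(n+1)M$, and $M+\mu_j$ for $j\ge2$. Its trace is $S=2m+2nM\le3n^6$.

With $F(x)=x\ln x$, the entropy of the new graph satisfies
$$S(\ln S-H)=F((n+1)M)+\sum_{j\ge2}F(M+\mu_j).$$
By Taylor's theorem, for $\mu\ge0$,
$$
F(M+\mu)=F(M)+(1+\ln M)\mu+\frac{\mu^2}{2M}-\frac{\mu^3}{6M^2}+\rho,\qquad0\le\rho\le\frac{\mu^4}{12M^3}.
$$
The first three power sums of the eigenvalues are
$$
\sum_j\mu_j=\sum_id_i,\qquad\sum_j\mu_j^2=\sum_i(d_i^2+d_i),\qquad\sum_j\mu_j^3=\sum_i(d_i^3+3d_i^2)-6T .
$$
Therefore $S(\ln S-H)$ is the sum of three terms: a quantity computable from the degrees, the term $T/M^2$, and a remainder in $[0,1/(12M^2)]$.

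An error of $n^{-16}/12$ in $H$ changes this expression by at most $1/(4M^2)$. So the integer $T$ is known to within $1/3$, and rounding recovers it. ∎
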